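\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\title{On Accelerating the Kaczmarz Algorithm by Row Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With its best sampling distribution, the Randomized Kaczmarz Algorithm takes on the order of $1/\hat t$ steps per digit of accuracy, where $\hat t$ is the value of a semidefinite program. We show that for every consistent system with $n$ unknowns, a new row selection rule and one constant over-relaxation parameter reduce this to $O((n/\hat t)^{1/2})$. No momentum is added to the iterates, and the program need not be solved. The selected rows are the walls hit by a random billiard, and the resulting step count is optimal in the worst case up to a logarithm. In particular, the square-root speed-up of successive over-relaxation extends to all positive definite matrices when the coordinates are chosen adaptively. We also prove that a single row order, valid for all right-hand sides, achieves $O(n/\hat t^{1/2})$ steps per digit.
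\end{abstract}

\section{Problem Statement}

Consider a consistent linear system with $m$ nonzero rows, $n\ge2$ unknowns and full column rank. After normalizing the rows it reads
\begin{align}
B\xv=\dv,
\end{align}
where the rows $\bv_i^T$ of $B\in\R^{m\times n}$ have unit Euclidean norm. Its solution is denoted by $\xv^\star$. The Kaczmarz Algorithm \cite{kac} with relaxation parameter $\omega$ is
\begin{align}
\xv_k=\xv_{k-1}-\omega\,(\bv_{i_k}^T\xv_{k-1}-d_{i_k})\,\bv_{i_k}.
\label{eq.step}
\end{align}
The step is a projection if $\omega=1$ and a reflection if $\omega=2$. Our question is how fast (\ref{eq.step}) can be made by choosing the rows $i_1,i_2,\ldots$ well.

The Randomized Kaczmarz Algorithm (RKA) of \cite{sv} takes $\omega=1$ and draws the rows independently. In \cite{chj} it was pointed out that its probabilities need not be the best ones. In \cite{dsp}, Dai, Soltanalian and Pelckmans optimized them by the Semi-Definite Program (SDP)
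\begin{align}
\hat t=\max_{\pv\ge0,\ \mathbf 1^T\pv=1}\lambda_{\min}(M(\pv)),\qquad M(\pv)=\sum_{i=1}^m p_i\bv_i\bv_i^T.
\label{eq.sdp}
\end{align}
Their optimized scheme, the ORKA, reduces the mean square error by at least the factor $1-\hat t$ per step. They also proposed the D-optimal design as a cheaper substitute for (\ref{eq.sdp}). In \cite{awl}, the exact mean square error is optimized instead. In \cite{nut}, the rule that selects the largest residual is shown to achieve the factor $1-\gamma$, where
\begin{align}
\gamma=\min_{\|\zv\|=1}\|B\zv\|_\infty^2 .
\label{eq.gamma}
\end{align}
An average is at most a maximum and $\tr M(\pv)=1$, so $\hat t\le\min\{\gamma,1/n\}$. Conversely, $\gamma=O(\hat t\log m)$ by \cite{nrt}.

Substantially better general bounds have so far been obtained by changing the iteration. In \cite{ls,lw,ghrs}, a momentum term is added. For single rows, the bound of \cite{ghrs} is at best of order $(n/\hat t)^{1/2}$ steps per digit, whichever distribution is used. In \cite{lfm}, momentum is combined with greedy selection. For the plain iteration (\ref{eq.step}), the classical source of acceleration is Successive Over-Relaxation (SOR), but its square-root gain relies on structure such as consistent ordering \cite{young} or a sign pattern \cite{kahan}. For general matrices, the bounds for cyclic and reordered sweeps \cite{oz,yd} and for random reflections \cite{st} show no such gain.

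We prove that no structure is needed. For $\omega=2-\eta$ with $0<\eta\le1/2$, we give a selection rule under which (\ref{eq.step}) takes $O(\tau)$ steps per digit, where
\begin{align}
\tau=\frac n\eta+\frac\eta\gamma .
\label{eq.tau}
\end{align}
A suitable $\eta$ gives $\tau=O((n/\hat t)^{1/2})$. Counted in passes of $n$ steps, this is the square root of the count for the ORKA. To our knowledge, it is the first accelerated rate for (\ref{eq.step}) on arbitrary matrices.

Section II introduces the rule and proves its rate. Section III treats orders that do not depend on $\dv$, and gives lower bounds. Section IV works out two examples, and Section V concludes.

\section{The Billiard Kaczmarz Algorithm}

Fix $0<\eta\le1/2$ and put
\begin{align*}
\omega=2-\eta,\qquad \rho=1-\eta,\qquad N=\lceil n/\eta\rceil,\qquad \alpha=1-1/N .
\end{align*}
Note that $N\ge2n\ge4$ and $n/\eta\le N\le 5n/(4\eta)$. The error $\vv_k=\xv_k-\xv^\star$ satisfies $\vv_k=R_{i_k}\vv_{k-1}$, where $R_i=I-\omega\bv_i\bv_i^T$. We will use
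\begin{align}
R_i\bv_i=-\rho\,\bv_i,\qquad |\det R_i|=\rho,\qquad \|R_i\vv\|^2=\|\vv\|^2-\omega\eta\,(\bv_i^T\vv)^2 .
\label{eq.R}
\end{align}
Parallel rows define the same hyperplane, so we may assume that no two rows are parallel.

\subsection{The selection rule}

The rule keeps a vector $\wv_k\in\R^m$ of accumulated residuals, which is used only for choosing rows. Given a guess $\bar\xv$ and a radius $\sigma>0$, draw $\xv_0$ uniformly from the ball of radius $\sigma$ around $\bar\xv$. Independently draw $\zv_0\sim\mathcal N(0,I_n)$, and set $\wv_0=B\zv_0$. Step $k$ is the following.
\begin{enumerate}
\item Let $\rv=B\xv_{k-1}-\dv$. Draw an independent exponential variable $\xi_k$ with mean one, and set
\begin{align*}
h_k=\Big(\min_{s\in\R}\|\wv_{k-1}+s\rv\|_\infty^2+2\xi_k\Big)^{1/2}.
\end{align*}
\item Let $s_k$ be the largest $s$ with $\|\wv_{k-1}+s\rv\|_\infty\le h_k$. Let $i_k$ be the index of an entry of $\wv_{k-1}+s_k\rv$ with modulus $h_k$.
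\item Perform (\ref{eq.step}) with the row $i_k$, and set $\wv_k=\alpha(\wv_{k-1}+s_k\rv)$.
\end{enumerate}
We call this the Billiard Kaczmarz Algorithm (BKA). The name comes from writing $\wv_k=B\zv_k$. Since $\rv=B\vv_{k-1}$, one step is
\begin{align}
\yv_k=\zv_{k-1}+s_k\vv_{k-1},\qquad \zv_k=\alpha\yv_k,\qquad \vv_k=R_{i_k}\vv_{k-1},
\label{eq.bil}
\end{align}
with $\|B\yv_k\|_\infty=h_k$. Thus a particle flies with the unknown error as its velocity, until it hits a wall of the polytope $\{\zv:\|B\zv\|_\infty\le h_k\}$. The Kaczmarz step is a slightly inelastic bounce off that wall.

The random level $h_k$ is the event rule of the bouncy particle sampler \cite{pw,bvd} for the potential
\begin{align}
U(\zv)=\tfrac12\|B\zv\|_\infty^2,\qquad \tfrac\gamma2\|\zv\|^2\le U(\zv)\le\tfrac12\|\zv\|^2 .
\label{eq.U}
\end{align}
Square-root speed-ups are known for the mixing of such samplers \cite{luw}, where the velocity is refreshed and the bounces are elastic. Neither is the case here, and we do not use mixing. We first show by a volume argument, in the spirit of Jarzynski's identity \cite{jar}, that $h_k^2=O(n)$ on average. We then show that a particle confined in this way must lose its energy quickly.

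\subsection{The particle stays confined}

Call $\zv$ \emph{regular} if a single index $i(\zv)$ maximizes $|\bv_i^T\zv|$. All points outside finitely many hyperplanes are regular. For regular $\zv$ and $i=i(\zv)$, let
\begin{align*}
g(\zv,\vv)=\nabla U(\zv)^T\vv=(\bv_i^T\zv)(\bv_i^T\vv),\qquad g_\pm=\max\{\pm g,0\}.
\end{align*}
Let $U_*(\zv,\vv)=\min_sU(\zv+s\vv)$, which is constant along the line $\zv+\R\vv$. For almost every $(\zv,\vv)$, the convex function $s\mapsto U(\zv+s\vv)$ tends to infinity in both directions, and has derivative $g(\zv+s\vv,\vv)$ at all but finitely many $s$. Integrating over its decreasing part gives
\begin{align}
\int_\R g_-(\zv+s\vv,\vv)\,e^{-U(\zv+s\vv)}\,ds=e^{-U_*(\zv,\vv)} .
\label{eq.down}
\end{align}
Given $(\zv_{k-1},\vv_{k-1})=(\zv,\vv)$, the number $s_k$ is the point of the increasing part at which $U=U_*+\xi_k$. Its conditional density is therefore
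\begin{align}
s\mapsto g_+(\zv+s\vv,\vv)\,e^{U_*(\zv,\vv)-U(\zv+s\vv)} .
\label{eq.up}
\end{align}

For a positive random variable $W$, say that a random vector $Y$ has \emph{$W$-density} $f$ if $\E[W\chi(Y)]=\int\chi f$ for all measurable $\chi\ge0$. Define
\begin{align*}
W_0=1,\qquad W_k=W_{k-1}\,\alpha^{n+1}\rho^2\,e^{U(\yv_k)-U(\zv_k)} .
\end{align*}
Let $V=\|\bar\xv-\xv^\star\|+\sigma$, let $\Omega_n$ be the volume of the unit ball, and put
\begin{align*}
\varphi(\vv)=\frac{\mathbf 1\{\|\vv\|\le V\}}{(2\pi)^{(n-1)/2}\,\Omega_n\sigma^n\,\|\vv\|}.
\end{align*}
This function is nonincreasing in $\|\vv\|$. We claim that for every $k$, the pair $(\zv_k,\vv_k)$ has a $W_k$-density $f_k$ satisfying
\begin{align}
\int_\R f_k(\zv+s\vv,\vv)\,ds\le\varphi(\vv)\,e^{-U_*(\zv,\vv)}\quad\text{almost everywhere.}
\label{eq.claim}
\end{align}

For $k=0$, let $\zv^\perp$ be the component of $\zv$ orthogonal to $\vv$. A Gaussian integral bounds the left side by $\varphi(\vv)e^{-\|\zv^\perp\|^2/2}$. By (\ref{eq.U}) we have $U_*(\zv,\vv)\le U(\zv^\perp)\le\|\zv^\perp\|^2/2$, so (\ref{eq.claim}) holds.

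Assume that it holds for $k-1$. By (\ref{eq.up}) and the substitution $\yv=\zv+s\vv$, the pair $(\yv_k,\vv_{k-1})$ has the $W_{k-1}$-density
\begin{align*}
g_+(\yv,\vv)\,e^{U_*(\yv,\vv)-U(\yv)}\int_\R f_{k-1}(\yv-s\vv,\vv)\,ds\ \le\ \varphi(\vv)\,g_+(\yv,\vv)\,e^{-U(\yv)} .
\end{align*}
In particular, almost surely $\yv_k$ is regular and $g(\yv_k,\vv_{k-1})>0$. The $W_k$-density of the same pair is then at most
\begin{align*}
\alpha^{n+1}\rho^2\,\varphi(\vv)\,g_+(\yv,\vv)\,e^{-U(\alpha\yv)} .
\end{align*}
The map $(\yv,\vv)\mapsto(\zv,\vv')=(\alpha\yv,R_{i(\yv)}\vv)$ is injective on pairs with $\yv$ regular, because $i(\alpha\yv)=i(\yv)$. It is piecewise linear with absolute Jacobian $\alpha^n\rho$. By (\ref{eq.R}),
\begin{align}
g(\zv,\vv')=-\alpha\rho\,g(\yv,\vv),\qquad \varphi(\vv)\le\varphi(\vv').
\label{eq.flip}
\end{align}
The change of variables thus gives $f_k(\zv,\vv')\le\varphi(\vv')\,g_-(\zv,\vv')\,e^{-U(\zv)}$. Now (\ref{eq.down}) yields (\ref{eq.claim}) for $k$.

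It remains to integrate (\ref{eq.claim}). Write $\zv=\zv^\perp+s\vv$, so that $d\zv=\|\vv\|\,ds\,d\zv^\perp$. By (\ref{eq.U}), $U_*\ge\gamma\|\zv^\perp\|^2/2$. Therefore
\begin{align*}
\E W_k=\iint f_k\le\Big(\frac{2\pi}{\gamma}\Big)^{(n-1)/2}\int\|\vv\|\,\varphi(\vv)\,d\vv=\gamma^{-(n-1)/2}\Big(\frac V\sigma\Big)^n .
\end{align*}
Bernoulli's inequality gives $\alpha^n\ge\rho$, hence $\alpha^{n+1}\rho^2\ge\rho^{7/2}\ge e^{-5\eta}$. Also $U(\yv_j)-U(\zv_j)=\frac12(1-\alpha^2)h_j^2\ge\frac7{8N}h_j^2$, and $\gamma\le1$. We have proved the following.

\begin{Theorem}\label{th.conf}
For every $k$, the BKA satisfies
\begin{align*}
\E\exp\Big(\frac7{8N}\sum_{j=1}^kh_j^2\Big)\le e^{5\eta k}\Big(\frac{V}{\sigma\sqrt\gamma}\Big)^n .
\end{align*}
\end{Theorem}

\subsection{A confined particle loses its energy}

Let $\delta_j=|\bv_{i_j}^T\vv_{j-1}|$, so that $g(\yv_j,\vv_{j-1})=h_j\delta_j$. For $j\ge2$, (\ref{eq.flip}) shows that $s\mapsto U(\zv_{j-1}+s\vv_{j-1})$ has negative slope at $s=0$. Its minimizers therefore lie in $(0,s_j)$, and convexity gives
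\begin{align}
\xi_j\le s_jh_j\delta_j .
\label{eq.conv}
\end{align}
Next let $J_j=\yv_j^T\vv_j$. By (\ref{eq.bil}) and (\ref{eq.U}),
\begin{align}
J_j=\alpha J_{j-1}+s_j\|\vv_{j-1}\|^2-\omega h_j\delta_j\quad(j\ge2),\qquad |J_j|\le\frac{h_j\|\vv_j\|}{\sqrt\gamma}\quad(j\ge1).
\label{eq.vir}
\end{align}
Put $\Lambda=\max\{1,\,104\,\eta/\sqrt{n\gamma}\}$. By (\ref{eq.conv}) and the inequality of arithmetic and geometric means, $2\Lambda\sqrt{\xi_j}\,\|\vv_{j-1}\|\le s_j\|\vv_{j-1}\|^2+\Lambda^2h_j\delta_j$. Since $\omega+\Lambda^2\le3\Lambda^2$, it follows from (\ref{eq.vir}) that
\begin{align}
2\Lambda\sqrt{\xi_j}\,\|\vv_{j-1}\|\le J_j-\alpha J_{j-1}+3\Lambda^2h_j\delta_j\qquad(j\ge2).
\label{eq.key}
\end{align}

Let $k=3NL$, where $L\ge\log(V/(\sigma\sqrt\gamma))$ is a positive integer. Divide the steps into $L$ consecutive groups of length $3N$. Call a group $G$ \emph{good} if
\begin{align}
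\sum_{j\in G}h_j^2\le54nN\qquad\text{and}\qquad\sum_{j\text{ in the middle third of }G}\sqrt{\xi_j}\ \ge\ \frac N4 .
\label{eq.good}
\end{align}

We first count the good groups. Theorem \ref{th.conf} and Markov's inequality, together with $n/N\ge4\eta/5$ and $\eta k\ge3nL$, give
\begin{align*}
\Pr\Big(\sum_{j\le k}h_j^2>9nk\Big)\le e^{-6.3\eta k+5\eta k+nL}\le e^{-2nL}.
\end{align*}
Outside this event, at most $L/2$ groups violate the first condition in (\ref{eq.good}). The density of $\sqrt{\xi_j}$ at $x\ge0$ is at most $2x$, so $\E e^{-8\sqrt{\xi_j}}\le1/32$. Each group thus violates the second condition with probability at most $(e^2/32)^N\le4^{-N}$, independently of the others. The probability that $L/4$ or more groups do so is at most $2^L4^{-NL/4}\le2^{-NL/4}\le2^{-nL/2}$. Hence at least $L/4$ groups are good, with probability at least $1-2\cdot2^{-nL/2}$.

Now fix a good group $G$. Let $e_0$ be the norm of the error before it, and let $e_0\sqrt{1-D}$ be the norm after it. The norms in between lie between these two values. The Cauchy--Schwarz inequality, (\ref{eq.R}) and $\omega\ge3/2$ give
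\begin{align*}
\sum_{j\in G}h_j\le13N\sqrt n,\qquad
\sum_{j\in G}h_j\delta_j\le\Big(54nN\cdot\frac{De_0^2}{\omega\eta}\Big)^{1/2}\le6Ne_0\sqrt D .
\end{align*}
Let $j_0$ and $j_1$ minimize $h_j$ over the first and the last third of $G$, respectively. Then $h_{j_0}+h_{j_1}\le13\sqrt n$, and by (\ref{eq.vir}),
\begin{align*}
\sum_{j=j_0+1}^{j_1}(J_j-\alpha J_{j-1})=J_{j_1}-\alpha J_{j_0}+\frac1N\sum_{j=j_0+1}^{j_1-1}J_j\le26\,e_0\sqrt{n/\gamma}\le\frac{\Lambda Ne_0}4 .
\end{align*}
Sum (\ref{eq.key}) over $j_0<j\le j_1$, a range that contains the middle third, and divide by $Ne_0$. This gives
\begin{align*}
\frac\Lambda2\sqrt{1-D}\le\frac\Lambda4+18\Lambda^2\sqrt D .
\end{align*}
As $\sqrt{1-D}\ge1-\sqrt D$ and $\Lambda\ge1$, we obtain $D\ge(76\Lambda)^{-2}$.

The error never increases in the other groups. With the probability found above, we therefore have
\begin{align*}
\|\vv_{3NL}\|^2\le\exp\Big(-\frac{L}{4(76\Lambda)^2}\Big)\|\vv_0\|^2 .
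\end{align*}
Finally, $N\Lambda^2=O(\tau)$ by (\ref{eq.tau}). Taking $L=\lfloor k/(3N)\rfloor$ for a general $k$, we arrive at the main result.

\begin{Theorem}\label{th.main}
There are absolute constants $c,C>0$ with the following property. For every consistent system of full column rank, every $0<\eta\le1/2$ and every
\begin{align*}
k\ge C\,\frac n\eta\Big(1+\log\frac{V}{\sigma\sqrt\gamma}\Big),
\end{align*}
the BKA with $\omega=2-\eta$ satisfies, with probability at least $1-2e^{-c\eta k}$,
\begin{align*}
\|\xv_k-\xv^\star\|\le\exp\Big(-\frac{c\,k}{n/\eta+\eta/\gamma}\Big)\,\|\xv_0-\xv^\star\| .
\end{align*}
\end{Theorem}

The random start only serves to generate the rows. Let $e_0=\|\bar\xv-\xv^\star\|>0$ and $0<\epsilon\le1/2$, and choose the computable radius $\sigma=\frac\epsilon2\|B\bar\xv-\dv\|_\infty$. Then $\sigma\le\epsilon e_0/2$, $V\le2e_0$ and $V/(\sigma\sqrt\gamma)\le4/(\epsilon\gamma)$. The steps are nonexpansive, so the same rows applied to $\bar\xv$ give iterates within $\sigma$ of $\xv_k$. Moreover, if $t\le\min\{\gamma,1/n\}$ and $\eta=\frac12\sqrt{nt}$, then $\tau\le\frac52\sqrt{n/t}$. This proves the next statement.

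\begin{Corollary}\label{co.acc}
Let $0<t\le\min\{\gamma,1/n\}$, for instance $t=\hat t$, and let $\omega=2-\frac12\sqrt{nt}$. For every $\bar\xv$ and $0<\epsilon\le1/2$, with probability at least $1-\epsilon$, the first
\begin{align*}
O\Big(\sqrt{\frac nt}\,\log\frac1{\epsilon t}\Big)
\end{align*}
rows chosen by the BKA reduce the error of (\ref{eq.step}), started at $\bar\xv$, by the factor $\epsilon$.
\end{Corollary}

Next consider $H\uv=\dv$, where $H$ is positive definite, scaled to unit diagonal, and has smallest eigenvalue $\mu$. Write $H=BB^T$ with $B$ square, and $\xv=B^T\uv$. Then (\ref{eq.step}) is the SOR update $u_i\leftarrow u_i-\omega(H\uv-\dv)_i$, and $\|\xv-\xv^\star\|$ is the energy norm of the error. The steps of the BKA use only the residual $H\uv-\dv$, so they can be run without $B$. The uniform distribution shows that $\hat t\ge\mu/n$. Apply Theorem \ref{th.main} with $\eta=\frac12\sqrt\mu$ to a countable family of balls covering $\R^n$. The Borel--Cantelli lemma and Fubini's theorem give the following.

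\begin{Corollary}\label{co.sor}
For every such $H$, run SOR with $\omega=2-\frac12\sqrt\mu$ and the coordinates chosen by the BKA. For Lebesgue-almost every $(\uv_0,\wv_0)$, almost surely
\begin{align*}
\limsup_{k\to\infty}\frac1k\log\|\uv_k-H^{-1}\dv\|_H\le-\frac{c'\sqrt\mu}{n},
\end{align*}
where $c'>0$ is an absolute constant.
\end{Corollary}

\begin{Remark}
Corollary \ref{co.sor} amounts to $O(\mu^{-1/2})$ passes of $n$ updates per digit. This is the order of Young's optimal SOR for consistently ordered matrices \cite{young}. Here $\gamma$ is also the Gauss--Southwell rate of \cite{gs}, which lies between $\mu/n$ and $1/n$. Corollary \ref{co.acc} with $t=\gamma$ therefore accelerates that sharper rate as well. $\blacksquare$
\end{Remark}

\begin{Remark}
The minimization in step 1 is a linear program in two variables and takes $O(m)$ operations \cite{meg}. Step 2 is a ratio test. If $BB^T$ is available, as it is in Corollary \ref{co.sor}, then updating the residual also takes $O(m)$ operations. A step thus has the same order of cost as a step of the largest-residual rule. Unlike the RKA, the rule inspects all residuals. $\blacksquare$
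\end{Remark}

\section{Further Discussions}

\subsection{One order for all right-hand sides}

The rows chosen by the BKA depend on $\dv$. We now look for a product $T=R_{i_k}\cdots R_{i_1}$ with small operator norm, which works for all $\dv$ and all starting points at once. The argument uses both designs considered in \cite{dsp}. It is inspired by the Varopoulos--Carne principle \cite{carne} that a reversible walk of small entropy can be short-cut.

Assume $0<\eta\le\min\{\sqrt{\hat t},1/(4n)\}$ and $0<\epsilon\le1$. Let $\hat\pv$ solve (\ref{eq.sdp}), and let $\pv^D$ maximize $\det M(\pv)$. The Kiefer--Wolfowitz theorem \cite{kw} states that $\bv_i^TM(\pv^D)^{-1}\bv_i\le n$ for all $i$. For $\pv=(\hat\pv+\pv^D)/2$, $M=M(\pv)$ and $\lambda=\eta^2/2$, we then have
\begin{align*}
M\succeq\lambda I,\qquad \ell_i:=\bv_i^TM^{-1}\bv_i\le2n .
\end{align*}
For $X\in\R^{n\times n}$ define
\begin{align*}
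q(X)&=\epsilon^2/4+\|X\|_F^2+\lambda\tr(X^TM^{-1}X),\qquad S(X)=\tr(X^TMX),\\
\psi_i(X)&=\bv_i^TM^{-1}(I-\bv_i\bv_i^T)XX^T\bv_i .
\end{align*}
Multiplication by $R_i$ fixes $(I-\bv_i\bv_i^T)X$ and multiplies $X^T\bv_i$ by $-\rho$. Hence $\psi_i(R_iX)=-\rho\,\psi_i(X)$, and
\begin{align}
\Delta_i(X):=q(X)-q(R_iX)=2\omega\lambda\,\psi_i(X)+\omega\eta\,(1+\lambda\ell_i)\|X^T\bv_i\|^2 .
\label{eq.Delta}
\end{align}
Averaging with the weights $p_i$, and using $4n\lambda\le\eta/2$, we get
\begin{align}
\sum_ip_i\psi_i\ge\|X\|_F^2-2nS,\qquad \sum_ip_i\Delta_i\ge\omega(\eta-4n\lambda)S\ge\tfrac34\eta S .
\label{eq.avg}
\end{align}

Let $\mathcal K=\{X:\|X-I\|_F\le1/2\}$. Put $F(X)=\rho^{nk}$, where $k\ge0$ is the least length of a product $T$ with $X\in T\mathcal K$, and put $F(X)=0$ if there is no such product. Then $F$ is measurable, bounded and of bounded support, and $F(R_iX)\ge\rho^nF(X)$. The map $X\mapsto R_iX$ has absolute Jacobian $\rho^n$. For $a>0$ and a continuous function $\chi\ge0$, this substitution and the convexity of $x\mapsto x^{-a}$ give
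\begin{align}
\int Fq^{-a}\chi\,dX\ge\rho^{2n}\int Fq^{-a}\Big(1+\frac{a\Delta_i}{q}\Big)\chi(R_iX)\,dX .
\label{eq.sub}
\end{align}
Set $\beta=108n^2$, and write $\langle\chi\rangle=\int Fq^{-\beta-1}\chi\,dX$. Let $\kappa=\rho^{-2n-1}-1$. Since $\rho^{2n+1}\ge1-\frac52n\eta$ and $n\eta\le1/4$, we have $\kappa\le7n\eta$.

First take $a=\beta$ and $\chi=1$ in (\ref{eq.sub}). This gives $\beta\langle\Delta_i\rangle\le\kappa\langle q\rangle$, and so by (\ref{eq.avg}),
\begin{align}
\langle S\rangle\le\frac{28n}{3\beta}\langle q\rangle .
\label{eq.one}
\end{align}
Next take $a=\beta+1$ and $\chi=(\psi_i)_-$, for which $\chi(R_iX)=\rho\,(\psi_i)_+$. By (\ref{eq.Delta}), $\Delta_i\ge3\lambda\psi_i$ wherever $\psi_i\ge0$. Thus
\begin{align*}
(1+\kappa)\langle(\psi_i)_-\rangle\ge\big\langle(\psi_i)_++3\beta\lambda(\psi_i)_+^2/q\big\rangle .
\end{align*}
Rearranging and maximizing a quadratic pointwise, we obtain
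\begin{align}
\langle\psi_i\rangle\le\frac{\big\langle\kappa(\psi_i)_+-3\beta\lambda(\psi_i)_+^2/q\big\rangle}{1+\kappa}\le\frac{\kappa^2}{12\beta\lambda}\langle q\rangle\le\frac{49n^2}{6\beta}\langle q\rangle .
\label{eq.two}
\end{align}
Together, (\ref{eq.avg}), (\ref{eq.one}) and (\ref{eq.two}) give $\langle\|X\|_F^2\rangle\le27n^2\langle q\rangle/\beta=\langle q\rangle/4$. As $q\le\epsilon^2/4+2\|X\|_F^2$, it follows that $\langle\|X\|_F^2\rangle\le\epsilon^2\langle1\rangle/8$.

By Markov's inequality, at least half of the integral $\langle1\rangle$ comes from the ball $\|X\|_F\le\epsilon/2$. This ball has no more volume than $\mathcal K$, and $q\ge\epsilon^2/4$ on it. On $\mathcal K$ we have $F=1$ and $q\le4n$. The ball therefore contains a matrix $X$ with
\begin{align*}
F(X)\ge\tfrac12\big(\epsilon^2/(16n)\big)^{\beta+1}.
\end{align*}
Write $X=TX_0$ with $X_0\in\mathcal K$ and $T$ of least length $k$. Then $\|T\|_2\le\|X\|_F\|X_0^{-1}\|_2\le\epsilon$, and $n\eta k\le(\beta+2)\log(16n/\epsilon^2)$. This establishes the following.

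\begin{Theorem}\label{th.fix}
Let $\omega=2-\eta$ with $0<\eta\le\min\{\sqrt{\hat t},1/(4n)\}$, and let $0<\epsilon\le1$. There is a row sequence, independent of $\dv$ and $\xv_0$, such that
\begin{align*}
\|R_{i_k}\cdots R_{i_1}\|_2\le\epsilon,\qquad k\le109\,\frac n\eta\log\frac{16n}{\epsilon^2}.
\end{align*}
\end{Theorem}

\begin{Remark}
If $\hat t\le1/(16n^2)$, we may take $\eta=\sqrt{\hat t}$ and $\epsilon=1/n$. Repeating the resulting sequence gives a periodic order with $O(n/\sqrt{\hat t})$ steps per digit. For larger $\hat t$, some realization of the ORKA achieves this count with $\omega=1$, because $\E\|T\|_F^2\le n(1-\hat t)^k$. Kahan's determinant bound \cite{kahan} gives $\|T\|_2\ge\rho^{k/n}$ for every sequence. So for each admissible $\eta$ and $\epsilon\le1/n$, Theorem \ref{th.fix} is optimal up to a constant on every matrix. Its proof shows existence only. $\blacksquare$
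\end{Remark}

\subsection{Both ingredients are needed}

Suppose that the rows are drawn independently from some $\pv$, and that $0<\omega\le2$. Then $\E\vv_k=(I-\omega M(\pv))^k\vv_0$. Taking for $\vv_0$ a unit eigenvector for $\lambda_{\min}(M(\pv))\le\hat t$ gives $\E\|\vv_k\|^2\ge(1-2\hat t)^{2k}$.

Suppose instead that the rows are arbitrary and $0<\omega<2$. Let $\vv_0$ be a minimizer in (\ref{eq.gamma}), and again let $\delta_j=|\bv_{i_j}^T\vv_{j-1}|$. Then
\begin{align}
1-\|\vv_k\|\le\vv_0^T(\vv_0-\vv_k)=\omega\sum_{j=1}^k(\bv_{i_j}^T\vv_0)(\bv_{i_j}^T\vv_{j-1})\le\omega\sqrt\gamma\sum_{j=1}^k\delta_j .
\label{eq.low}
\end{align}
The left side is at least $(1-\|\vv_k\|^2)/2$, while $\omega(2-\omega)\sum_j\delta_j^2=1-\|\vv_k\|^2$. The Cauchy--Schwarz inequality gives the second part of the next theorem. For $\omega=1$, that part is a case of Gao's inequality \cite{gao}.

\begin{Theorem}\label{th.low}
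The following hold for every matrix $B$.
\begin{enumerate}
\item For independent sampling from any fixed distribution and any $0<\omega\le2$, some unit initial error satisfies $\E\|\vv_k\|^2\ge(1-2\hat t)^{2k}$ for all $k$.
\item For any $0<\omega<2$, some unit initial error satisfies $\|\vv_k\|^2\ge1-4\omega k\gamma/(2-\omega)$ for every row sequence, however it is chosen.
\end{enumerate}
\end{Theorem}

Thus over-relaxation alone gains at most a constant over the ORKA bound. Row selection alone shortens the worst-case time to halve the error by at most a factor $O(\log m)$. The second part also shows that the term $\eta/\gamma$ in (\ref{eq.tau}) is unavoidable on every matrix.

\section{Examples}

We give two examples that can be treated exactly. No numerical experiments are reported.

The first example shows that Corollary \ref{co.acc} is optimal up to its logarithm. Let $n$ be even and $0<t\le1/n$. Split $\R^n$ into $n/2$ coordinate planes, and in each plane take the two rows $(\sin\theta,\pm\cos\theta)$, where $\sin^2\theta=nt/2$. Let $\vv_0$ equal $(\sqrt{2/n},0)$ in each plane. The uniform distribution gives $\hat t\ge t$, and $\vv_0$ gives $\gamma\le t$, so $\hat t=\gamma=t$.

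Allow any row sequence, and even a different parameter $\omega_j\in[0,2]$ at each step. The error in each plane never grows in norm, so $\delta_j\le\sqrt{2/n}$. The argument in (\ref{eq.low}) gives $1-\|\vv_k\|\le k\sqrt{8t/n}$. Halving the error therefore takes at least $\sqrt{n/(32t)}$ steps.

The second example shows that ordinary sweeps do not suffice, even with the best permutation and the best $\omega$. Let $0<\mu\le1/2$, $a=1-\mu$ and $s=1/\omega$, and put
\begin{align*}
H=\begin{pmatrix}1&a&a\\a&1&a\\a&a&1\end{pmatrix},\qquad
Q=\begin{pmatrix}s&0&0\\a&s&0\\a&a&s\end{pmatrix}.
\end{align*}
The smallest eigenvalue of $H$ is $\mu$, and all permutations are equivalent by symmetry. One SOR sweep has the iteration matrix $I-Q^{-1}H$. Its eigenvalues are $1-\nu_j$, where $\nu_1,\nu_2,\nu_3$ are the roots of $\det(H-\nu Q)$. Comparing coefficients,
\begin{align*}
\sum_{i<j}\frac1{\nu_i\nu_j}=\frac{\tr(\adj(Q)H)}{\det H}=\frac{3s^2-3a^2s+a^3}{\mu^2(1+2a)}\ge\frac{a^3}{12\mu^2}.
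\end{align*}
Some root therefore has $|\nu_j|\le6\mu a^{-3/2}\le17\mu$. The spectral radius of a sweep is at least $1-17\mu$ for every $\omega$, which means $\Omega(1/\mu)$ steps per digit as $\mu\to0$. On the same matrix, both the BKA and the periodic order from Theorem \ref{th.fix} take $O(1/\sqrt\mu)$ steps per digit.

\section{Conclusion}

The value $\hat t$ of the SDP in \cite{dsp} limits what independent sampling can achieve, but it does not limit the relaxed Kaczmarz iteration itself. With one constant relaxation parameter and rows selected by a billiard, the iteration attains the accelerated rate $(\hat t/n)^{1/2}$ on every consistent system, up to an absolute constant. With one order for all right-hand sides it attains $\hat t^{1/2}/n$. We have made no attempt to optimize the constants, and those in the proofs are large. It remains open whether the gap of $\sqrt n$ between the two rates is necessary, and whether the first rate can be reached while inspecting only a few residuals per step.

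\end{document}
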